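# Sharp Complexity Bounds for Graph Neural Networks That Learn to Fuse Local and Global Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-order graph neural networks, such as MaGNet, learn how to combine information from neighbors of orders up to $K$. The existing Rademacher complexity bound for MaGNet covers only regular graphs, and it grows with the order, the degree and the width. We prove a bound that holds on all undirected graphs and depends on none of these quantities. The cost of learning the fusion weights is governed instead by the total variation $V$ of their frequency response. For ReLU networks with $L$ fusion layers, unit Frobenius norms and bounded features, the worst-case Rademacher complexity on $n$ graphs has exact order $\min\{1,\sqrt{LV\log(eL)/n}\}$, provided $V\ge4$, the order is polynomially large in $LV$, and the readout is not too deep. In particular, the logarithm of the depth is necessary. The upper bound rests on a dimension-free Gaussian inequality for sign sequences with few changes. We also give a generalization bound that is uniform over the fusion weights, and show that order-free bounds fail on directed graphs.

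## 1 Introduction

Predictions on graphs often need information from both near and distant nodes. Many graph neural networks (GNNs) therefore learn a combination of powers of the graph operator. Examples include ChebNet (Defferrard et al., 2016), MixHop (Abu-El-Haija et al., 2019) and BernNet (He et al., 2021). The MaGNet model of Zhou et al. (2023) fuses the pooled embeddings of orders $1,\dots,K$ with data-dependent weights and passes the result to a multilayer perceptron (MLP).

The main complexity result for MaGNet (Zhou et al., 2023, Theorem 5.2) concerns $q$-regular graphs. For width $h$ and MLP depth $l_0$, its upper bound is at least of order $(K+l_0)(hq)^{3/2}/\sqrt n$, times a product of norms. Their generalization bound inherits this term, and they leave irregular graphs open. The restriction matters: on a regular graph, average pooling returns the same embedding for every order, so there is nothing to fuse.

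Other work does not determine the cost of fusion either. The bounds of Garg et al. (2020) and Liao et al. (2021) grow with the maximum degree. Ju et al. (2023) replace the degree by the spectral norm of the diffusion matrix, and Yi (2026) refines the dependence on topology. Both treat a fixed diffusion and retain the width. For learned polynomial filters, Pasa et al. (2021) give single-layer bounds that increase with the order. The closest work is that of Martirosyan et al. (2026), who compute Gaussian complexity in the graph Fourier domain and obtain data-dependent bounds in which depth and order appear explicitly. For feedforward networks, Golowich et al. (2018) obtain a $\sqrt{\text{depth}/n}$ bound with homogeneous activations, refined by Sellke (2023). Magen and Shamir (2023) and Shamir (2026) give width-free bounds for Lipschitz activations, with logarithmic factors or a slower rate. These feedforward results involve no learned filters.

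This paper makes three contributions. First, we bound the complexity of MaGNet, including the choice of normalized fusion weights, by $O(l_0/\sqrt n)$ times the product of norms. The graphs may be irregular and may differ between instances. Second, we let every connection in each of $L$ stacked layers learn its own filter. The variation of the filters then enters once, under a square root, rather than as a factor in each layer. Third, we prove a matching lower bound. To our knowledge, this is the first determination, up to universal constants, of the joint cost of depth and learned filters.

## 2 Preliminaries

Throughout, $C$ and $c$ are positive universal constants that may change from line to line.

### 2.1 Graph Structure

A graph instance is a pair $Z=(\mathcal L,X)$. Here $X\in\mathbb R^{N\times T}$ holds the node features, and $\mathcal L\in\mathbb R^{N\times N}$ is symmetric with operator norm at most one. The main example is $\mathcal L=D^{-1/2}AD^{-1/2}$, for an undirected graph with nonnegative adjacency matrix $A$ and degree matrix $D$. Both $N$ and $\mathcal L$ may vary across the instances $Z_1,\dots,Z_n$.

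### 2.2 Fusion Filters

Fusion weights $\alpha_0,\dots,\alpha_K$ define the frequency response $p(x)=\sum_k\alpha_kx^k$ and the filter $p(\mathcal L)$. For $V\ge0$ and $K\in\mathbb N\cup\{\infty\}$, let
$$
\mathcal P_K(V)=\Big\{\text{polynomials } p:\ \deg p\le K,\ \ \max_{[-1,1]}|p|\le1,\ \ \int_{-1}^1|p'|\le V\Big\}.
$$
If $\sum_k|\alpha_k|\le1$, then $p\in\mathcal P_K(2)$. The class also contains filters with very large coefficients. For example, the Chebyshev polynomial of degree $K$ has variation $2K$, while its coefficient sum $\sum_k|\alpha_k|$ is exponential in $K$.

## 3 Estimation Model

Set $H^{(0)}=X$. For $l=1,\dots,L$, column $b$ of the $l$th node embedding is
$$
H^{(l)}_{\cdot b}=\rho_l\Big(\sum_aW^{(l)}_{ab}\,p^{(l)}_{ab}(\mathcal L)\,H^{(l-1)}_{\cdot a}\Big),\qquad p^{(l)}_{ab}\in\mathcal P_K(V).
$$
Average pooling is followed by an MLP, the critic, of depth $l_0\ge1$:
$$
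z^{(0)}=\tfrac1N H^{(L)\top}\mathbf 1,\qquad z^{(j)}=\sigma\big(U^{(j)\top}z^{(j-1)}\big),\qquad f(Z)=z^{(l_0)}\in\mathbb R .
$$
Activations act entrywise. All weights and filters are learned, and the widths are arbitrary.

MaGNet is the case in which $L=1$, $\rho_1$ is the identity and all connections share one filter. Theorem 5.2 of Zhou et al. (2023) concerns the single filter $p(x)=x^K$. Their fused embedding uses $p(x)=\sum_k\alpha_kx^k$.

## 4 Theory

We use three assumptions. Proofs are in the Appendix.

**Assumption 4.1.** Every instance satisfies $\|X\|_F^2\le N\tilde c^{\,2}$.

**Assumption 4.2.** The weights satisfy $\|W^{(l)}\|_F\le c_l$ and $\|U^{(j)}\|_F\le c'_j$.

**Assumption 4.3.** Each $\rho_l$ is 1-Lipschitz and positively homogeneous. The function $\sigma$ is $\kappa$-Lipschitz and $\sigma(0)=0$.

Assumption 4.1 holds if every node feature has norm at most $\tilde c$. Zhou et al. (2023) do not state $\sigma(0)=0$, but a bound proportional to $\tilde c$ needs such a condition, since otherwise zero features can give a nonzero output. We assume nothing about degrees or widths. Let $\mathcal F$ be the resulting class, and put
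$$
M=\kappa^{l_0}\prod_{l=1}^Lc_l\prod_{j=1}^{l_0}c_j'.
$$

**Definition 4.1.** With independent uniform signs $\epsilon_i$, the empirical Rademacher complexity is
$$
\widehat{\mathcal R}(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\epsilon_if(Z_i)\Big|.
$$

**Theorem 4.1 (upper bound).** *Under Assumptions 4.1–4.3, for every $K\le\infty$ and every sample,*
$$
\widehat{\mathcal R}(\mathcal F)\le CM\tilde c\;\frac{\sqrt{L(1+V)\log(eL)}+l_0}{\sqrt n}.
$$
*If $\sigma$ is positively homogeneous, then*
$$
\widehat{\mathcal R}(\mathcal F)\le 23\,M\tilde c\,\sqrt{\frac{L(1+V)\log(eL)+l_0}{n}}.
$$

With $L=1$ and $V=2$, Theorem 4.1 replaces the factor $(K+l_0)(hq)^{3/2}$ by $l_0$, or by $\sqrt{l_0}$ for ReLU, and it does so for a larger class on arbitrary undirected graphs. For $l_0=2$, $M$ is the norm product used by Zhou et al. (2023). For deeper critics, rescaling shows that the norm of every layer must appear.

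The theorem also shows that their lower bound does not establish tightness. That bound contains the factor $(\min_{m,i}\mathcal L_{mi})^{K-1}$, which vanishes on loopless graphs when $K\ge2$. When $K=1$ and $\mathcal L$ is invertible, it grows as $h^{3/2}$, and so it fails for large $h$. The next theorem replaces it.

**Theorem 4.2 (lower bounds).** *Let $\sigma$ be ReLU, with $\kappa=1$, and let $n,l_0\ge1$. The following bounds hold already for networks of width one, with scalar node features bounded by $\tilde c$.*

*(a) Let every $\rho_l$ be ReLU, $V\ge4$ and $K\ge C(LV)^2\log(eL)$. There is a sample, all of whose instances share one hypercube graph, such that*
$$
\widehat{\mathcal R}(\mathcal F)\ge cM\tilde c\,\min\Big\{1,\sqrt{LV\log(eL)/n}\Big\}.
$$

*(b) Let $L=1$, $\rho_1$ be the identity and $K\ge C(1+V)^4$. There is a sample of connected, simple, irregular graphs such that*
$$
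\widehat{\mathcal R}(\mathcal F)\ge cM\tilde c\,\min\Big\{1,\sqrt{(1+V)/n}\Big\}.
$$

Every $f\in\mathcal F$ satisfies $|f|\le M\tilde c$. The two theorems therefore give the exact rate.

**Corollary 4.1.** *In the setting of Theorem 4.2(a), if $l_0\le LV\log(eL)$, then up to universal constants*
$$
\sup_{Z_1,\dots,Z_n}\widehat{\mathcal R}(\mathcal F)\asymp M\tilde c\,\min\Big\{1,\sqrt{\frac{LV\log(eL)}n}\Big\}.
$$

Thus the square-root depth bound of Golowich et al. (2018) is false for networks with learned filters. The extra logarithm arises because a ReLU can record the layer at which a frequency changed sign. Part (b) gives the exact rate for the original MaGNet architecture when the critic has bounded depth.

Symmetry of $\mathcal L$ cannot be dropped from Theorem 4.1.

**Proposition 4.1.** *Let $L=1$, $V=2$, $K\ge8$, and let all activations be ReLU. If $\mathcal L$ may be the adjacency matrix of a directed cycle, then some sample has $\widehat{\mathcal R}(\mathcal F)\ge cM\tilde c\min\{1,\sqrt{(\log K)/n}\}$.*

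We now turn to classification. Let $r_n$ denote the applicable bound in Theorem 4.1.

**Theorem 4.3 (generalization).** *Let $V\ge2$, and let $(Z_i,y_i)$ be i.i.d. with $y_i\in\{-1,1\}$. Suppose Assumptions 4.1–4.3 hold. Call $F$ a fusion with weights $\alpha$ if it is either*

- *a finite vote $\sum_k\alpha_kf_k$ with $f_k\in\mathcal F$, or*
- *a network of $\mathcal F$ whose first-layer filters are replaced by $\sum_{k\le K}\alpha_kx^k$.*

*With probability at least $1-\delta$, every fusion $F$ satisfies, with $\bar\alpha=\max\{1,\sum_k|\alpha_k|\}$,*
$$
P\big(yF(Z)\le0\big)\le\frac1n\sum_{i=1}^n\min\{1,e^{-y_iF(Z_i)}\}+4\bar\alpha\, r_n+\sqrt{\frac{\log(2/\delta)+2\log\log_2(4\bar\alpha)}{2n}}.
$$

The weights may depend on the data in any way. The term $\bar\alpha r_n$ replaces the complexity term in Theorem 5.3 of Zhou et al. (2023). We keep the empirical loss explicit. For an AdaBoost vote whose members take the values $\pm1$ on the sample, with weighted errors $\epsilon^{(k)}$, this loss is at most the usual product $\prod_k2\sqrt{\epsilon^{(k)}(1-\epsilon^{(k)})}$.

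## 5 Discussion

On undirected graphs, the statistical cost of fusion is set by how much the frequency response oscillates, however many hops the filter reaches. Several questions remain. We do not claim that the term in $l_0$ is optimal. The activations before pooling must be homogeneous, and the deep lower bound requires $V\ge4$ and a polynomially large order. Finally, $M$ is a product of Frobenius norms. Bounds based on operator norms of the weights, such as that of Ju et al. (2023), can be smaller for particular networks, and it would be useful to combine the two approaches.

## Appendix A: Gaussian Inequalities

Following Golowich et al. (2018), we remove layers one at a time inside an exponential moment. Like Martirosyan et al. (2026), we use the rotation invariance of Gaussian noise. The main new step is Lemma A.2.

Let $g$ be a standard Gaussian vector. For a bounded nonempty set $\mathcal H$ in a Euclidean space and $\lambda>0$, define
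$$
\Lambda_\lambda(\mathcal H)=\log\mathbb E\sup_{h\in\mathcal H}e^{\lambda\langle g,h\rangle/\sqrt n},\qquad w(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac{\langle g,h\rangle}{\sqrt n}.
$$
By monotone convergence, it suffices to prove the inequalities below for finite index sets. Taking a convex hull does not change $\Lambda_\lambda$. A union of $m$ sets exceeds the largest of their values by at most $\log m$. Hence taking the absolutely convex hull adds at most $\log2$.

We use Gaussian concentration in the following form (Boucheron et al., 2013, Chapters 3 and 5). If $G$ is an $r$-Lipschitz function of $g$, then $\operatorname{Var}G\le r^2$ and $\log\mathbb Ee^{\lambda(G-\mathbb EG)}\le\lambda^2r^2/2$. With Jensen's inequality, this gives
$$
\lambda w(\mathcal H)\le\Lambda_\lambda(\mathcal H)\le\lambda w(\mathcal H)+\lambda^2/2\qquad\text{if }\|h\|^2\le n\text{ on }\mathcal H.\tag{1}
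$$

The first lemma is a standard variant of the Sudakov–Fernique inequality. We prove it by the soft-maximum interpolation of Chatterjee (2005).

**Lemma A.1.** *Let $(Y_t)$ and $(Y'_t)$ be centered Gaussian vectors with $\mathbb EY_t^2\le\mathbb EY_t'^2$ and $\mathbb E(Y_s-Y_t)^2\le\mathbb E(Y'_s-Y'_t)^2$ for all $s,t$. Then $\mathbb Ee^{\max_tY_t}\le\mathbb Ee^{\max_tY'_t}$.*

*Proof.* For $\gamma\ge1$, let $G(x)=(\sum_te^{\gamma x_t})^{1/\gamma}$ and $\pi_t=e^{\gamma x_t}/\sum_se^{\gamma x_s}$. With $\Delta=\operatorname{Cov}Y'-\operatorname{Cov}Y$,
$$
\sum_{s,t}\Delta_{st}\partial_s\partial_tG=G\Big[\sum_t\pi_t\Delta_{tt}+\frac{\gamma-1}2\sum_{s,t}\pi_s\pi_t(\Delta_{ss}+\Delta_{tt}-2\Delta_{st})\Big]\ge0.
$$
Take $Y$ and $Y'$ independent. By Gaussian integration by parts, the derivative of $\mathbb EG(\sqrt u\,Y'+\sqrt{1-u}\,Y)$ in $u$ is half the expectation of this expression. So $\mathbb EG(Y)\le\mathbb EG(Y')$. Let $\gamma\to\infty$. ∎

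In particular, for every 1-Lipschitz map $\psi$ between Euclidean spaces with $\psi(0)=0$,
$$
\Lambda_\lambda(\psi(\mathcal H))\le\Lambda_\lambda(\mathcal H).\tag{2}
$$

### A.1 Sign Sequences with Few Changes

Let $J(s)$ be the number of sign changes in a finite sequence $s$ of signs. A union bound over sequences of length $d$ costs $\log d$ for each change. The following lemma has no dependence on $d$.

**Lemma A.2.** *Let $\mathcal H\subset\mathbb R^d$ be bounded, $\theta\ge2$ and $\mu=5e^{-\theta/2}$. Then*
$$
\mathbb E\sup_{h\in\mathcal H,\ s\in\{\pm1\}^d}\exp\Big(\sum_{t=1}^ds_tg_th_t-\theta J(s)\Big)\le2\,\mathbb E\sup_{h\in\mathcal H}\exp\big(\langle g,h\rangle+\mu\|h\|^2\big).
$$

*Proof.* Assume $\mathcal H$ is finite. We sweep through the coordinates and track two optimal values, one for each current sign.

*Step 1: a potential.* Let $\nu(u)$ equal $0$ for $u\le-\theta$, equal $\sin^2(u+\theta)$ for $-\theta\le u\le\pi/2-\theta$, and equal $1$ for larger $u$. Then $\nu\in C^1$ and $|\nu'|\le2\sqrt\nu$. Put
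$$
\omega(u)=\int_u^\infty e^v(1-\nu(v))\,dv,\qquad \Psi(a,b)=e^a\big(1+\omega(b-a)\big)+e^b\big(1+\omega(a-b)\big).
$$
The function $\omega$ is nonnegative and vanishes on $[\pi/2-\theta,\infty)$, which contains a neighborhood of $0$. The function $\Psi$ is symmetric and $C^2$. It and its first two derivatives are $O(e^a+e^b)$. Moreover,
$$
\Psi(a,b)\ge e^{\max(a,b)},\qquad\Psi(a,a)=2e^a.\tag{3}
$$
For $u=b-a\le0$, differentiation gives
$$
\Psi_b=e^b\nu(u),\qquad\Psi_a=e^a(1+\omega(u))+e^b(1-\nu(u))\ge e^a,\qquad\Psi_{ab}=-e^b\nu'(u).
$$
Thus $\Psi$ does not depend on $b$ when $b\le a-\theta$. By symmetry,
$$
\Psi\big(\max(a,b-\theta),\,\max(b,a-\theta)\big)=\Psi(a,b).\tag{4}
$$
Also $|\Psi_{ab}|\le2e^b\sqrt{\nu(u)}\le2e^{u/2}\sqrt{\Psi_a\Psi_b}$, and $\Psi_{ab}=0$ unless $u\le\pi/2-\theta$. Since $2e^{\pi/4}<5$, symmetry gives, on the whole plane,
$$
\Psi_a,\Psi_b\ge0,\qquad|\Psi_{ab}|\le\mu\sqrt{\Psi_a\Psi_b}.\tag{5}
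$$

*Step 2: one coordinate.* Let $\beta^+_h,\beta^-_h,x_h$ be real numbers indexed by $\mathcal H$, and let $\xi$ be standard normal. We claim that
$$
\begin{aligned}
&\mathbb E\,\Psi\Big(\max_h[\beta_h^++\xi x_h],\ \max_h[\beta_h^--\xi x_h]\Big)\\
&\qquad\le\mathbb E\,\Psi\Big(\max_h[\beta_h^++\xi x_h+\mu x_h^2],\ \max_h[\beta_h^-+\xi x_h+\mu x_h^2]\Big).
\end{aligned}\tag{6}
$$
Let $(\xi,\zeta)$ be standard normal variables with correlation $r\in[-1,1]$. For $\gamma>0$, set
$$
a=\frac1\gamma\log\sum_h\exp\Big(\gamma\big[\beta_h^++\xi x_h+\tfrac{\mu(1+r)}2x_h^2\big]\Big).
$$
Define $b$ in the same way, with $\beta^-$ and $\zeta$. The partial derivative $a_\xi$ is a weighted average of the $x_h$, and $a_r$ is $\mu/2$ times the same average of the $x_h^2$. Hence $a_r\ge\frac\mu2a_\xi^2$, and likewise $b_r\ge\frac\mu2b_\zeta^2$.

Price's (1958) formula states that $\frac d{dr}\mathbb EG(\xi,\zeta)=\mathbb E\,\partial_\xi\partial_\zeta G$ for $|r|<1$, when $G\in C^2$ and its derivatives grow at most exponentially. Together with (5), it gives
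$$
\begin{aligned}
\frac d{dr}\mathbb E\Psi(a,b)&=\mathbb E\big[\Psi_{ab}a_\xi b_\zeta+\Psi_aa_r+\Psi_bb_r\big]\\
&\ge\frac\mu2\,\mathbb E\big(\sqrt{\Psi_a}\,|a_\xi|-\sqrt{\Psi_b}\,|b_\zeta|\big)^2\ge0.
\end{aligned}
$$
Compare the endpoints $r=-1$ and $r=1$ by continuity, and let $\gamma\to\infty$. This proves (6).

*Step 3: the sweep.* For $1\le t\le d$ and $\tau\in\{\pm1\}$, define
$$
\beta_t^\tau(h)=\max_{s_1,\dots,s_{t-1}}\Big\{\sum_{u<t}s_ug_uh_u-\theta J(s_1,\dots,s_{t-1},\tau)\Big\}+\sum_{u>t}(g_uh_u+\mu h_u^2),
$$
$$
A_t^\tau=\max_h\big[\beta_t^\tau(h)+g_th_t+\mu h_t^2\big],\qquad B_t^\tau=\max_h\big[\beta_t^\tau(h)+\tau g_th_t\big].
$$
The numbers $\beta_t^\tau(h)$ do not depend on $g_t$. Conditioning on the other coordinates, (6) gives
$$
\mathbb E\Psi(B_t^+,B_t^-)\le\mathbb E\Psi(A_t^+,A_t^-).
$$
For $t<d$, splitting according to $s_t$ gives $A_{t+1}^\tau=\max(B_t^\tau,B_t^{-\tau}-\theta)$. By (4),
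$$
\Psi(A_{t+1}^+,A_{t+1}^-)=\Psi(B_t^+,B_t^-).
$$
Chaining these relations yields $\mathbb E\Psi(B_d^+,B_d^-)\le\mathbb E\Psi(A_1^+,A_1^-)$. Now $\max(B_d^+,B_d^-)$ is the maximal exponent on the left side of the lemma, and $A_1^+=A_1^-$ is the maximal exponent on the right. Apply (3). ∎

### A.2 The Cost of One Fusion

Write $\mathcal P=\mathcal P_K(V)$. For a symmetric matrix $\mathbf L$ of norm at most one, let $\mathcal P\mathcal H=\{p(\mathbf L)h:p\in\mathcal P,\ h\in\mathcal H\}$.

**Lemma A.3.** *If $\|h\|^2\le n$ on $\mathcal H$, then for all $\theta\ge2$,*
$$
\Lambda_\lambda(\mathcal P\mathcal H)\le\Lambda_\lambda(\mathcal H)+\log2+(2+V/2)\theta+5e^{-\theta/2}\lambda^2.
$$

*Proof.* By rotation invariance, assume $\mathbf L$ is diagonal with entries $x_1\le\dots\le x_d$. Fix $p\in\mathcal P$ and put $q_t=(1+p(x_t))/2\in[0,1]$. Write $q_t=u_t-v_t$, where
$$
u_t=q_1+\sum_{j<t}(q_{j+1}-q_j)_+,\qquad v_t=\sum_{j<t}(q_j-q_{j+1})_+ .
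$$
Both sequences are nondecreasing, and $(u_d-u_1)+v_d\le V/2$. We round them on a randomly shifted grid. For $\vartheta$ uniform on $[0,1)$, let
$$
s_t=2\big(\lfloor u_t+\vartheta\rfloor-\lfloor v_t+\vartheta\rfloor\big)-1.
$$
Since $0\le u_t-v_t\le1$, we have $s_t\in\{\pm1\}$. Also $\mathbb Es_t=p(x_t)$. A sign change requires one of the two floors to increase, so
$$
J(s)\le(u_d-u_1+1)+(v_d+1)\le2+V/2.
$$
Thus $p(\mathbf L)$ is a convex combination of diagonal sign matrices with at most $2+V/2$ changes. Apply Lemma A.2 to $\lambda\mathcal H/\sqrt n$, whose elements have squared norm at most $\lambda^2$. ∎

### A.3 The Cost of One Critic Layer

Let $\Phi$ be the set of 1-Lipschitz functions on $[-1,1]$ that vanish at $0$. For $\mathcal K\subset[-1,1]^n$, let $\Phi\mathcal K=\{\phi(v):\phi\in\Phi,\ v\in\mathcal K\}$, with $\phi$ acting entrywise.

**Lemma A.4.** *If $\eta=2^{-m}$ for an integer $m\ge0$, then*
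$$
\Lambda_\lambda(\Phi\mathcal K)\le\Lambda_{\lambda\sqrt{1+\eta}}(\mathcal K)+C(\eta^{-1}+\eta\lambda^2).
$$

*Proof.* For every $k\ge0$, the set $\Phi$ has a partition into at most $\exp(C2^k)$ cells of uniform diameter at most $2^{-k}$ (Kolmogorov and Tikhomirov, 1959). Fix a cell $\Phi'$ of level $m$. Attach an independent standard normal variable to each cell of each level $k>m$, and let $\gamma_k(\phi)$ be the variable of the cell containing $\phi$. Put $\Gamma_\phi=\sum_{k>m}2^{1-k}\gamma_k(\phi)$. Then
$$
\mathbb E\Gamma_\phi^2=\tfrac43\eta^2,\qquad\mathbb E\sup_\phi\Gamma_\phi\le\sum_{k>m}2^{1-k}\sqrt{2C2^k}\le C\sqrt\eta.
$$
Let $\phi\ne\phi'$ lie in $\Phi'$, and let $k>m$ be the first level that separates them. Then $\|\phi-\phi'\|_\infty\le2^{1-k}$, so $\mathbb E(\Gamma_\phi-\Gamma_{\phi'})^2\ge2\|\phi-\phi'\|_\infty^2$. On the other hand, $\|\phi(v)\|\le\|v\|$ and
$$
\tfrac1n\|\phi(v)-\phi'(v')\|^2\le\tfrac{1+\eta}n\|v-v'\|^2+\tfrac2\eta\|\phi-\phi'\|_\infty^2.
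$$
Lemma A.1 therefore compares $\lambda\langle g,\phi(v)\rangle/\sqrt n$ with $\lambda\sqrt{1+\eta}\,\langle g,v\rangle/\sqrt n+\lambda\Gamma_\phi/\sqrt\eta$, where $\Gamma$ is independent of $g$. Independence and Gaussian concentration give
$$
\Lambda_\lambda(\Phi'\mathcal K)\le\Lambda_{\lambda\sqrt{1+\eta}}(\mathcal K)+C\lambda+\tfrac23\eta\lambda^2.
$$
The union over the cells of level $m$ adds at most $C/\eta$. Finally, $2\lambda\le\eta^{-1}+\eta\lambda^2$. ∎

## Appendix B: Proof of Theorem 4.1

Put $S=L(1+V)\log(eL)$. Since the $\rho_l$ are homogeneous, we may take $c_l=\tilde c=1$ in the fusion layers and then multiply $z^{(0)}$ by $m_0=\tilde c\prod_lc_l$.

*Step 1: stacking the sample.* Suppose instance $i$ has $N_i$ nodes and operator $\mathcal L_i$. Represent a channel by concatenating its $n$ node signals, dividing the $i$th by $\sqrt{N_i}$. Filters then act through the block diagonal matrix $\mathbf L=\bigoplus_i\mathcal L_i$, and each $\rho_l$ commutes with the scaling.

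Let $\mathcal B$ be the set of vectors whose blocks all have norm at most one. It is convex, it lies in the ball of radius $\sqrt n$, and it is preserved by the filters and the $\rho_l$. Let $x_1,\dots,x_T$ be the stacked feature columns, so that $\sum_a\|x_a\|^2\le n$. Define
$$
\mathcal G_1=\Big\{\sum_au_ap_a(\mathbf L)x_a:\ \|u\|\le1,\ p_a\in\mathcal P\Big\},\qquad\mathcal G_{l+1}=\operatorname{conv}\big(\mathcal P\rho_l(\mathcal G_l)\big).
$$
Assumption 4.1 and the Cauchy–Schwarz inequality give $\mathcal G_1\subset\mathcal B$. Hence every $\mathcal G_l\subset\mathcal B$.

We claim that the channels of layer $l$ have the form $t_b\rho_l(v_b)$, with $v_b\in\mathcal G_l$, $t_b\ge0$ and $\sum_bt_b^2\le1$. For $l=1$, take $t_b=\|W^{(1)}_{\cdot b}\|$. If the claim holds at layer $l$, then the input to channel $b$ of the next layer is
$$
\sum_aW^{(l+1)}_{ab}t_a\,p^{(l+1)}_{ab}(\mathbf L)\rho_l(v_a),\qquad\text{where }\sum_a|W^{(l+1)}_{ab}|t_a\le\|W^{(l+1)}_{\cdot b}\|.
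$$
Since $\mathcal P=-\mathcal P$ and $0\in\mathcal P$, this input lies in $\|W^{(l+1)}_{\cdot b}\|\,\mathcal G_{l+1}$. Homogeneity completes the induction.

*Step 2: the first layer.* Let $Y_a=\sup_{p\in\mathcal P}\langle g,p(\mathbf L)x_a\rangle\ge0$. Then $\sup_{h\in\mathcal G_1}\langle g,h\rangle=(\sum_aY_a^2)^{1/2}$. For $x_a\ne0$, apply (1) and Lemma A.3, with $\theta=2$, to the singleton $\{\sqrt n\,x_a/\|x_a\|\}$. For every $\lambda>0$ this gives
$$
\lambda\,\mathbb EY_a/\|x_a\|\le\tfrac52\lambda^2+V+5.
$$
Optimizing, $(\mathbb EY_a)^2\le10(V+5)\|x_a\|^2$. Also $\operatorname{Var}Y_a\le\|x_a\|^2$. Summing over $a$ gives $w(\mathcal G_1)\le\sqrt{10V+51}$, and (1) yields
$$
\Lambda_\lambda(\mathcal G_1)\le\lambda^2+5V+26.
$$

*Step 3: further layers and pooling.* Apply (2) to $\rho_l$, and then Lemma A.3 with $\theta=2\log(eL)$:
$$
\Lambda_\lambda(\mathcal G_{l+1})\le\Lambda_\lambda(\mathcal G_l)+(V+5)\log(eL)+2\lambda^2/L.
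$$
Pooling is the linear map $Q$ that sends block $i$ to its sum divided by $\sqrt{N_i}$. It is a contraction and maps $\mathcal B$ into $[-1,1]^n$. For $\mathcal K_0=Q\rho_L(\mathcal G_L)$, summing over the layers and using (2) gives
$$
\Lambda_\lambda(\mathcal K_0)\le3\lambda^2+26S\qquad\text{for all }\lambda>0.\tag{7}
$$

*Step 4: the critic.* Let $\mathcal K_j=\Phi(\operatorname{absconv}\mathcal K_{j-1})\subset[-1,1]^n$ and $m_j=\kappa c_j'm_{j-1}$. We claim that the vectors of sample values of the coordinates of $z^{(j)}$ have the form $t_bk_b$, with $k_b\in\mathcal K_j$, $t_b\ge0$ and $\sum_bt_b^2\le m_j^2$.

For $j=0$ this follows from Step 1. If it holds for $j-1$, the input to unit $b$ is $\tau_bv_b$, where $\tau_b=m_{j-1}\|U^{(j)}_{\cdot b}\|$ and $v_b\in\operatorname{absconv}\mathcal K_{j-1}$. The output is zero if $\tau_b=0$. Otherwise it is $\kappa\tau_b\phi_b(v_b)$, where $\phi_b(u)=\sigma(\tau_bu)/(\kappa\tau_b)$ belongs to $\Phi$. This proves the claim.

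Since $m_{l_0}=M\tilde c$, we obtain $|f|\le M\tilde c$. Write $g_i=\epsilon_i|g_i|$ and use Jensen's inequality and (1) to get
$$
\widehat{\mathcal R}(\mathcal F)\le\sqrt{\frac\pi2}\;\frac{M\tilde c}{\sqrt n}\cdot\frac{\Lambda_\lambda(\mathcal K_{l_0})+\log2}\lambda.\tag{8}
$$

If $\sigma$ is homogeneous, every $\phi_b$ equals $\sigma/\kappa$, and we may replace $\Phi$ by this single function. By (2), each critic layer then adds at most $\log2$. The numerator in (8) is at most $3\lambda^2+26(S+l_0)$. Optimizing $\lambda$ gives the constant $\sqrt{156\pi}<23$.

For general $\sigma$, apply Lemma A.4 in each critic layer, with a dyadic $\eta\in(1/(2l_0),1/l_0]$. The parameter $\lambda$ grows by a total factor of at most $(1+\eta)^{l_0/2}\le\sqrt e$. By (7), the numerator in (8) is at most $C(\lambda^2+S+l_0^2)$. Take $\lambda=\sqrt{S+l_0^2}$. ∎

## Appendix C: Proofs of the Lower Bounds

By homogeneity, take $\tilde c$ and all norm bounds equal to one. We use width one and set every weight to one, so the critic returns the positive part of the pooled value. Two standard facts are needed.

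**Shattering.** Suppose there are $k$ instances and a level $\tau$ with the following property: for every subset of the instances, some $f\in\mathcal F$ is at least $\tau+\gamma$ on the subset and at most $\tau-\gamma$ off it. Then some sample of size $n$ has
$$
\widehat{\mathcal R}(\mathcal F)\ge\tfrac\gamma2\min\{1,\sqrt{k/n}\}.\tag{9}
$$
To see this, take $k'=\min(k,n)$ of the instances and repeat each at least $n/(2k')$ times. Subtracting $\tau$ does not change the expected one-sided supremum. Choose $f$ according to the sign of the sum of the $\epsilon_i$ over the copies of each instance. By Khintchine's inequality, each such sum has expected absolute value at least $\sqrt{n/(4k')}$, which gives (9).

**Bernstein polynomials.** Let $\bar p:[-1,1]\to\{\pm1\}$ be a step function. Put $p(x)=\mathbb E\,\bar p(\bar Y)$, where $\bar Y$ is the average of $K_0$ independent signs with mean $x$. This is a polynomial of degree at most $K_0$, bounded by one. Its variation is at most that of $\bar p$, since $p'$ is a combination of the increments of $\bar p$ with nonnegative kernels of integral one. If $\bar p$ is constant within distance less than $\Delta$ of $x$, Hoeffding's inequality gives
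$$
|p(x)-\bar p(x)|\le4e^{-K_0\Delta^2/2}.\tag{10}
$$

### C.1 Proof of Theorem 4.2(a)

Let $m,B\ge1$ be integers to be chosen, and put $d=3m+2B+1$ and $k_0=\lfloor V/4\rfloor\ge V/8$. Use the hypercube graph on $\{\pm1\}^d$. A product of $k$ distinct coordinates is an eigenvector of $\mathcal L$ with eigenvalue $1-2k/d$. We say that it has level $k$.

*The instances.* For each $(j,b)\in[m]\times[B]$, let $\chi_1,\chi_2,\chi_3$ be the products over three disjoint sets of coordinates, of sizes $j$, $m+b$ and $m+B+1$. At a uniformly random node, these are independent uniform signs. For $s,t\in\{\pm1\}$, define
$$
x^{s,t}=\tfrac16\Big(2+s\chi_1+t\chi_2+\tfrac12\chi_3(1+\chi_1)(1+\chi_2)\Big).
$$
Each $x^{s,t}$ has mean $1/3$ and is at most one. The last term in the parentheses equals $2\chi_3$ if $\chi_1=\chi_2=1$, and is zero otherwise. It follows that $x^{s,t}\ge0$ unless $s=t=-1$. The function $x^{-1,-1}$ equals $-1/3$ on one eighth of the nodes and is nonnegative elsewhere. Its positive part therefore has mean $1/3+1/24$. Instance $(j,b)$ has feature $x^{1,-1}$.

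*Ideal filters.* For $R\subset[m+B]$ with $|R|\le k_0$, let $\Pi_R$ negate the levels in $R$ and fix all others. On instance $(j,b)$, it negates $s$ exactly when $j\in R$, and negates $t$ exactly when $m+b\in R$. The remaining terms of $x^{s,t}$ have level $0$ or a level above $m+B$, so they are unchanged.

We thus have switches $s_1,\dots,s_m$, initially $+1$, and $t_1,\dots,t_B$, initially $-1$. Each layer may flip up to $k_0$ of them. On instance $(j,b)$, the ReLU does nothing until the first layer at which $s_j=t_b=-1$. At that layer the mean rises by $1/24$. It never decreases afterwards, because $\Pi_R$ preserves means and ReLU cannot lower them. So the output is at least $1/3+1/24$ if this event ever occurs, and is exactly $1/3$ otherwise.

*The schedule.* Fix any $\mathcal E\subset[m]\times[B]$. Assign to row $j$ the pattern in $\{\pm1\}^B$ whose $b$th entry is $-1$ exactly when $(j,b)\in\mathcal E$. Move $(t_1,\dots,t_B)$ through all $2^B$ patterns along a Gray code, flipping one switch per layer. At each pattern, split the rows assigned to it into batches of size at most $k_0$. For each batch, use one layer to set its switches $s_j$ to $-1$ and one layer to restore them.

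The event $s_j=t_b=-1$ then occurs exactly for $(j,b)\in\mathcal E$. There are at most $m/k_0+2^B$ batches, so at most $3\cdot2^B+2m/k_0$ layers are used. For $L\ge12$, this is at most $L$ if we choose
$$
B=\lfloor\log_2(L/6)\rfloor,\qquad m=k_0\lfloor L/4\rfloor.
$$
For $L<12$, choose $B=1$ and $m=k_0$, and flip the required $s_j$ in a single layer. Unused layers take $R=\emptyset$. In both cases,
$$
mB\ge cLV\log(eL),\qquad d\le CLV.
$$

*Polynomial filters.* Let $\bar p_R$ equal $-1$ within distance $1/d$ of the eigenvalues with level in $R$, and $+1$ elsewhere. Its variation is at most $4k_0\le V$. Take its Bernstein polynomial $p_R$ of degree $K_0=\lceil2d^2\log(384L)\rceil$. The hypothesis on $K$ ensures $K_0\le K$, so $p_R\in\mathcal P_K(V)$. By (10),
$$
\|p_R(\mathcal L)-\Pi_R\|_{\rm op}\le\frac1{96L}.
$$
All layers are contractions that fix zero in $L^2$ of the uniform measure, and the inputs have norm at most one. Replacing the ideal filters therefore changes each output by at most $1/96$. Hence $mB$ instances are shattered with $\tau=1/3+1/48$ and $\gamma=1/96$. Apply (9). ∎

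### C.2 Proof of Theorem 4.2(b)

Let $k=\lfloor V/2\rfloor+1\ge(1+V)/3$. For $m=4,\dots,k+3$, take a clique on $m$ nodes and attach one leaf to each node. Let the feature equal $1$ on the leaves and $-m^{-1/2}$ on the clique. Clique nodes have degree $m$, and direct substitution shows that the feature is an eigenvector of $\mathcal L$ with eigenvalue $-1/m$. Its mean is $(1-m^{-1/2})/2\ge1/4$.

Any signs at the $k$ points $-1/m$ are attained by a step function with jumps at midpoints and variation at most $2(k-1)\le V$. These points are at least $c/k^2$ apart. By (10), a polynomial in $\mathcal P_K(V)$ matches the signs within $1/2$ when $K\ge C(1+V)^4$. The output is then at least $1/8$ for a positive sign and zero for a negative sign. Apply (9) with $\tau=\gamma=1/16$. ∎

### C.3 Proof of Proposition 4.1

Let $B=\lfloor\log_8K\rfloor$, and let $(\mathcal Lx)(v)=x(v+1)$ on the integers modulo $8^B$. For $j\in[B]$, let the feature $x_j$ have period $8^j$, with value $+1$ on the first half of each period and $-1$ on the second. Given $u\in\{0,1\}^B$, put $k=4\sum_ju_j8^{j-1}\le K$, and use $p(x)=(1+x^k)/2\in\mathcal P_K(2)$.

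The output on $x_j$ is the fraction of nodes with $x_j(v)=x_j(v+k)=1$. This equals $\frac12-\operatorname{dist}(k/8^j,\mathbb Z)$. Modulo one, $k/8^j$ lies in $[u_j/2,\ u_j/2+1/14]$. The output is therefore at least $3/7$ if $u_j=0$, and at most $1/14$ if $u_j=1$. Apply (9) to these $B$ instances. ∎

## Appendix D: Proof of Theorem 4.3

We follow the argument of Koltchinskii and Panchenko (2002). The loss $\varphi(u)=\min\{1,e^{-u}\}$ is 1-Lipschitz, takes values in $[0,1]$, and is at least $\mathbb 1\{u\le0\}$. Suppose a class has empirical Rademacher complexity at most $r$ on every sample. The standard Rademacher bound and the contraction lemma (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7) show that, with probability at least $1-\delta'$, all its members satisfy
$$
\mathbb E\varphi(yF(Z))\le\frac1n\sum_i\varphi(y_iF(Z_i))+2r+\sqrt{\frac{\log(1/\delta')}{2n}}.
$$
For each integer $j\ge1$, apply this with $\delta'=\delta/(2(j+1)^2)$ to two classes: $2^j\operatorname{absconv}\mathcal F$, and $\mathcal F$ with $c_1$ replaced by $2^jc_1$. By Theorem 4.1, $r=2^jr_n$ is valid for both. The failure probabilities sum to less than $\delta$.

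Given a fusion $F$, take $j=\lfloor\log_2\bar\alpha\rfloor+1$. A vote lies in the first class. A fused network lies in the second, because $2^{-j}\sum_k\alpha_kx^k\in\mathcal P_K(2)$. Finally, $2^j\le2\bar\alpha$ and $j+1\le\log_2(4\bar\alpha)$. ∎
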